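\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lq}[1]{\mathcal{L}^{#1}_{\mu_q}}
\newcommand{\KL}{D_{KL}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\bf The critical degree of the q-Hermite chaos approximation of the likelihood function in Bayesian inversion}
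\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Accurate data make the likelihood of an inverse problem sharply peaked and hard to approximate by polynomials. Deng and Yang bounded the Kullback-Leibler error of the q-Hermite likelihood approximation under a condition that excludes small noise. In this paper that condition is removed, and the size of the error is determined jointly in the degree $N$ and the noise level $\delta$. For a class of smooth problems that includes multimodal and underdetermined ones, we prove matching upper and lower bounds and a necessary and sufficient condition for convergence. The error drops from infinity to zero at $N=2\delta^{-1}\sqrt{\kappa_*\log(1/\delta)}$, where $\kappa_*$ is an explicit curvature of the misfit. For one nondegenerate mode in general position the leading constant is also found. Total variation and Hellinger convergence set in strictly earlier. Two examples are worked out.

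\medskip
\noindent\textbf{Key words:} q-Gaussian prior; q-Hermite polynomials; spectral likelihood approximation; Kullback-Leibler divergence; small noise limit

\noindent\textbf{MSC 2010:} 65R32, 62F15, 42C10
\end{abstract}

\section{Introduction}
The Bayesian solution of an inverse problem with prior $\mu$ and likelihood $f(y|x)$ is the posterior measure \cite{stuart}
\begin{equation}
\mu^y(dx)=\frac{f(y|x)\mu(dx)}{\int f(y|x)\mu(dx)}.
\end{equation}
Each value of the likelihood costs one evaluation of the forward operator $\varphi:\mathbb R^m\to\mathbb R^n$, so surrogates are common. One may expand $\varphi$ in polynomials orthogonal for the prior \cite{marzouk}, although this can fail for informative data \cite{lu}. Nagel and Sudret \cite{nagel} proposed to expand the likelihood itself. They noted that the relation between the truncation error and the posterior error was unclear, and instability for very sharp likelihoods is reported in \cite{wagner}.

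Deng and Yang \cite{deng} studied this method for the q-Gaussian prior $\mu_q$ and noise $N(0,\delta^2I)$. Let $f_N$ be the q-Hermite expansion of $f$ of total degree $N$, and $\tilde\mu^y_N$ the resulting posterior. Their main result \cite[Theorem 5.2]{deng} is
\begin{equation}\label{DY}
\KL(\tilde\mu^y_N\|\mu^y)\le(2\pi)^{n/2}e^{L}\|f-f_N\|^2_{\Lq2}\quad\text{if}\quad\delta\le e^{-L/n}/\sqrt{2\pi},
\end{equation}
where $L$ bounds $\|\varphi-y\|^2/2\delta^2$ on a ball containing the support of the prior. Since $L$ has order $\delta^{-2}$, the condition fails for small $\delta$. The proof also takes $f_N$ to be nonnegative, which does not follow from mean square convergence. We use the positive part of $f_N$; nothing changes if $f_N\ge0$.

General stability bounds for posteriors were later proved by Sprungk \cite{sprungk}, and complemented with lower bounds by Cvetkovi\'c and Lie \cite{cvetkovic}. Their Kullback-Leibler upper bounds involve the prior mean error of the log-likelihood. This quantity, like the right side of \eqref{DY}, stays bounded only if $N\ge c\delta^{-2}$ (Remark \ref{remez}). For squared polynomial surrogates, Hellinger bounds are given in \cite{cui,westermann}; the constants in the rates of \cite{westermann} depend on the target density. In approximation theory, the degree needed for uniform approximation of $e^{-t}$ on a long interval is known \cite{sachdeva,aggarwal}. For polynomial $\varphi$ it yields, by composition, a sufficient degree of order $\delta^{-1}\sqrt{\log(1/\delta)}$, but no lower bound for the posterior error. To our knowledge, the degree that the spectral likelihood approximation actually needs has not been determined.

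We first prove an inequality that holds at every noise level and implies \eqref{DY} (Theorem \ref{general}). The main result is Theorem \ref{main}. For an explicit function $\kappa$, and in a range of degrees containing the transition, it states that
\begin{equation}\label{intro}
\KL(\tilde\mu^y_N\|\mu^y)\asymp\delta^{-2}\,\mathbb E^{\mu^y}\exp\Big(-\frac{N^2\delta^2}{2\kappa}\Big)\qquad(\delta\to0).
\end{equation}
For an arbitrary choice $N=N(\delta)$, the left side tends to zero if and only if the right side does. The reason is that truncation moves a little mass far away from the modes, where the divergence charges it at the rate $\delta^{-2}$. Formula \eqref{intro} needs a nondegeneracy assumption, while the upper bound of Theorem \ref{upper} covers every smooth forward operator. As in the analysis of \cite{deng}, the dimension is fixed and the expansion coefficients are exact.

Section 2 collects facts on q-Hermite polynomials and Fourier projections. Section 3 describes the inverse problem. The truncation error of the likelihood is analyzed in Section 4 and the posterior error in Section 5. Section 6 contains two examples.

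\section{Preliminaries}
Fix $-1<q<1$ and write $(a;q)_k=\prod_{\nu=0}^{k-1}(1-aq^\nu)$, $(q)_k=(q;q)_k$. After an affine change of each coordinate, the product q-Gaussian prior $\mu_q$ lives on $\Q=[-1,1]^m$. We put $x_i=\cos\theta_i$ and regard functions on $\Q$ as functions on $\T^m=(\mathbb R/2\pi\mathbb Z)^m$, even in each variable. Integrals with no measure shown, the norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to normalized Lebesgue measure on $\T^m$. Then $\int G\,d\mu_q=\int GW^2$, where
\[
W(\theta)=\prod_{i=1}^mw(\theta_i),\qquad w(t)=\sqrt{2(q)_\infty E(t)E(-t)}\,\sin t,\qquad E(t)=(qe^{2\ii t};q)_\infty .
\]
The orthonormal q-Hermite polynomial of degree $k-1$ is \cite[Section 13.1]{ismail}
\begin{equation}\label{hermite}
p_{k-1}(\cos t)=\sqrt{(q)_{k-1}}\sum_{\nu=0}^{k-1}\frac{e^{\ii(k-1-2\nu)t}}{(q)_\nu(q)_{k-1-\nu}}.
\end{equation}
Set $\psi_k(t)=w(t)p_{k-1}(\cos t)$ and $A(t)=\sqrt{E(t)/E(-t)}$. For real $t$ we have $|A(t)|=1$ and $A(-t)=\overline{A(t)}$. The first lemma is a form of the classical Szeg\H o asymptotics.

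\begin{lemma}\label{szego}
There are $\varrho\in(0,1)$ and a strip around the real axis, in which $w$, $A$ and certain $2\pi$-periodic functions $A_k$ are holomorphic, such that
\[
\psi_k(t)=\frac{e^{\ii kt}A_k(t)-e^{-\ii kt}A_k(-t)}{\ii\sqrt2},\qquad|A_k-A|\le C\varrho^k\ \text{ in the strip}.
\]
\end{lemma}
\begin{proof}
Choose $h_0>0$ with $\varrho_0=|q|e^{2h_0}<1$. Then $\log E$ is bounded, periodic and holomorphic for $|\mathrm{Im}\,t|<h_0$. Multiply \eqref{hermite} by $e^{\ii t}-e^{-\ii t}$. The coefficient of $e^{\ii(k-2\nu)t}$ becomes $\sqrt{(q)_{k-1}}\,(q^\nu-q^{k-\nu})/((q)_\nu(q)_{k-\nu})$. This proves the identity with
\[
A_k(t)=\sqrt{E(t)E(-t)}\sum_{\nu=0}^k\frac{\sqrt{(q)_\infty(q)_{k-1}}}{(q)_{k-\nu}}\,\frac{(qe^{-2\ii t})^\nu}{(q)_\nu}.
\]
The first fraction is $1+O(|q|^{k-\nu})$. Euler's formula $\sum_\nu z^\nu/(q)_\nu=1/(z;q)_\infty$ now gives $|A_k-A|\le C(k+1)\varrho_0^k$.
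\end{proof}

For $k\in\mathbb N^m$, $\mathbb N=\{1,2,\dots\}$, we write $\psi_k,A_k,A$ also for the tensor products, and $|k|=\sum k_i$. With $A_0=0$ and $B_j(\theta)=\prod_i(A_{j_i}-A_{j_i-1})(\theta_i)$ we have, in a smaller strip,
\begin{equation}\label{B}
A_k=\sum_{j\le k}B_j,\qquad A=\sum_{j\in\mathbb N^m}B_j,\qquad|B_j|+|\nabla B_j|\le C\varrho^{|j|}.
\end{equation}
Let $\one=(1,\dots,1)$ and let $\Sigma=\{\pm1\}^m$ act on $\T^m$ coordinatewise, with $\sgn\sigma=\prod\sigma_i$. Put $\check G(\theta)=G(-\theta)$ and $\Sy G(\theta)=\sum_\sigma\sgn\sigma\,G(\sigma\theta)$. The Fourier projection onto the frequencies in $H\subset\mathbb Z^m$ is denoted by $\Pi_H$. If $g$ is odd in each variable, Lemma \ref{szego} gives
\begin{equation}\label{term}
\langle g,\psi_k\rangle\psi_k=\Sy\big[A_k\,\Pi_{\{k\}}(\check A_kg)\big].
\end{equation}
We shall also use two standard facts of Fourier analysis.

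\begin{lemma}\label{fourier}
(a) Let $H_l=\{k:k\cdot v_l\ge b_l\}$ with $v_l\in\mathbb Z^m$, $b_l\in\mathbb Z$, $1\le l\le p$. Let $0<h_l\le1/2$ and $v=\sum h_lv_l$. If $G$ is periodic and holomorphic near the strip $|\mathrm{Im}\,\theta|_\infty\le|v|_\infty$, then
\[
\|\Pi_{H_1\cap\dots\cap H_p}G\|_1\le\|G(\cdot-\ii v)\|_1\prod_l Ce^{-b_lh_l}\log(1/h_l).
\]
For $p=1$,
\begin{equation}\label{half}
\Pi_{H_1}G(\theta)=\frac1{2\pi}\int_{-\pi}^\pi G\big(\theta-(t+\ii h_1)v_1\big)\frac{e^{\ii b_1(t+\ii h_1)}}{1-e^{\ii(t+\ii h_1)}}\,dt.
\end{equation}
(b) If $\chi$ ranges over a bounded subset of the Schwartz space, the multiplier $\chi(k_i/N)$ is a convolution in $\theta_i$ with a kernel bounded by $CN(1+N|t|)^{-4}$, $|t|\le\pi$. For a product $T$ of at most $m$ such multipliers and a Lipschitz function $a$,
\[
\|T(aG)-aTG\|_1\le\frac{C\,\mathrm{Lip}(a)}N\|G\|_1,\qquad\int|a||TG|\le C\int\Big(|a|+\frac{\mathrm{Lip}(a)}N\Big)|G|.
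\]
\end{lemma}
\begin{proof}
The kernel in \eqref{half} equals $\sum_{\nu\ge b_1}e^{\ii\nu t-\nu h_1}$ and is bounded by $Ce^{-b_1h_1}/(|t|+h_1)$. Convolution with it along $v_1$ multiplies the $k$th coefficient by $e^{-h_1k\cdot v_1}1_{H_1}(k)$. The shift by $-\ii v$ multiplies it by $e^{k\cdot v}$. Applying the shift and then the $p$ convolutions proves (a). The kernel bound in (b) follows from Poisson summation, and it implies both inequalities.
\end{proof}

\section{Bayesian inversion with q-Gaussian prior and small noise}
We observe $y=\varphi(x^\dagger)+\eta$ with $\eta\sim N(0,\delta^2I)$. Define
\[
V=\tfrac12\|\varphi-y\|^2-\inf_\Q\tfrac12\|\varphi-y\|^2,\qquad F=e^{-V/\delta^2},\qquad\gamma=\int F\,d\mu_q,\qquad\gamma_0=\int F .
\]
Then $0<F\le1$ is a constant multiple of the likelihood, and $\mu^y=F\mu_q/\gamma$.

\begin{assumption}\label{A1}
$\varphi\in C^\infty(\Q;\mathbb R^n)$, and $y=y_0+O(\delta)$ as $\delta\to0$ for some $y_0\in\mathbb R^n$.
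\end{assumption}

This covers fixed data, and also $y=\varphi(x^\dagger)+\delta\xi$ for each realization $\xi$. Limits refer to $\delta\to0$, possibly along a sequence, and estimates under Assumption \ref{A1} are meant for small $\delta$. Constants $c,C>0$ are independent of $\delta$ and $N$. We write $\asymp$ for equality up to such constants, $\sim$ when the ratio tends to one, and $O(\delta^\infty)$ for a term that is $O(\delta^p)$ for all $p$, uniformly in $N$. Put
\[
\ell=\log(1/\delta),\qquad\tau=N\delta .
\]

Let $V_0$ be the function $V$ for the data $y_0$. Then $V-V_0=O(\delta)$ with all derivatives, so the points of $\{V\le\delta\}$ approach $Z=\{V_0=0\}\subset\T^m$ uniformly. Since $V\le C\delta^2$ within distance $\delta$ of a minimizer on $\T^m$,
\begin{equation}\label{evidence}
c\delta^{3m}\le\gamma\le C\gamma_0\le C.
\end{equation}
Writing $\partial_v$ for the derivative in $\theta$ along $v$, we define
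\begin{equation}\label{kappa}
\kappa(\theta)=\max_{s\in\Sigma}\partial_s^2V_0(\theta),\qquad\kappa_*=\max_Z\kappa,\qquad Z_*=\{z\in Z:\kappa(z)=\kappa_*\}.
\end{equation}
The function $\kappa$ depends only on $x$. At a solution of $\varphi(x)=y_0$ it is
\[
\kappa=\max_{s\in\Sigma}\Big\|\sum_is_i\sqrt{1-x_i^2}\,\frac{\partial\varphi}{\partial x_i}(x)\Big\|^2 .
\]
We read $e^{-\tau^2/2\kappa}$ as $0$ where $\kappa\le0$. On $Z$ the form $v\mapsto\partial_v^2V_0$ is convex, so there $\kappa$ is also its maximum over $[-1,1]^m$. Let $\kappa'\le\kappa_*$ be the maximum of $\partial_v^2V_0(z)$ over $z\in Z$ and those $v\in[-1,1]^m$ that have a zero component.

\begin{assumption}\label{A2}
(i) $\sin z_i\ne0$ and $\partial_{e_i}^2V_0(z)>0$ for all $z\in Z_*$ and all $i$. (ii) $\liminf\gamma_0^{-1}\int_UF>0$ for every neighbourhood $U$ of $Z_*$.
\end{assumption}

We call the problem \emph{regular} if one of the following holds.
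\begin{itemize}
\item[(R1)] $V_0$ has a unique minimizer $x^*$ on $\Q$. It is interior, and the Hessian there is positive definite.
\item[(R2)] $y_0\in\varphi(\Q)$. The Jacobian of $\theta\mapsto\varphi(\cos\theta)$ has rank $\min(m,n)$ on $Z$ and has no zero column on $Z_*$.
\end{itemize}
Case (R2) allows several modes and, if $n<m$, a manifold of them.

\begin{lemma}\label{regular}
Let Assumption \ref{A1} hold. Assumption \ref{A2} implies $\kappa'<\kappa_*$ and $\gamma\asymp\gamma_0$. A regular problem satisfies Assumption \ref{A2} and $\int(1+V/\delta^2)F\le C\gamma$.
\end{lemma}
\begin{proof}
If $z\in Z$, $v\in[-1,1]^m$ and $v_i=0$, then
\[
\partial_v^2V_0(z)=\tfrac12(\partial^2_{v+e_i}+\partial^2_{v-e_i})V_0(z)-\partial^2_{e_i}V_0(z)\le\kappa(z)-\partial_{e_i}^2V_0(z)<\kappa_* .
\]
Compactness gives $\kappa'<\kappa_*$. As $|W|\ge c$ near $Z_*$, (ii) gives $\gamma\asymp\gamma_0$.

In a regular problem (i) is immediate. The set $Z$ is a compact manifold of some codimension $p$, and $V_0\asymp\dist(\cdot,Z)^2$. The function $V-V_0$ is constant on $Z$ and has gradient $O(\delta)$. Since $\min V=0$, it follows that $c\dist(\cdot,Z)^2-C\delta^2\le V\le C\dist(\cdot,Z)^2+C\delta^2$. Hence $\int_UF\asymp\delta^p\asymp\int(1+V/\delta^2)F$ for each open $U$ that meets $Z$.
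\end{proof}

The torus is the disjoint union of the \emph{circles} $t\mapsto\theta'+t\one$, $\theta'\in\{0\}\times\T^{m-1}$. On a circle we write functions as $V(t)$, $W(t)$ and so on. Under Assumption \ref{A2}, let $Z_1=\{z\in Z:\partial_\one^2V_0(z)=\kappa_*\}$, so that $Z_*=\bigcup_\sigma\sigma Z_1$. Fix $r>0$ so small that, for small $\delta$, we have $\partial_\one^2V\ge\kappa_*/2$ and $|W|\ge c$ within distance $3r$ of $Z_1$ in the maximum norm. Let $U_1$ be the open $r$-neighbourhood of $Z_1$. A \emph{well} of a circle is a component of $\{t:V(t)<\delta^{3/2}\}$ that meets $U_1$.

As $V$ is nonnegative and strongly convex near a well $I_p$, the well has length $O(\delta^{3/4})$ and contains exactly one critical point $t_p$. Moreover,
\begin{equation}\label{well}
V''(t)\ge\kappa_*/2\quad\text{and}\quad|W(t)|\ge c\qquad\text{for }|t-t_p|\le r .
\end{equation}
So the points $t_p$ on one circle are $r$-separated, and there are at most $2\pi/r$ of them.

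\section{Polynomial chaos expansion of the likelihood function}
\subsection{Spectral likelihood approximation}
Let $F_N$ be the q-Hermite expansion of $F$ of total degree $N$, that is, its orthogonal projection in $\Lq2$ onto the polynomials of degree at most $N$. Put
\[
g=WF,\qquad R_N=W(F-F_N),\qquad b=N+m+1,\qquad H=\{k\in\mathbb Z^m:k\cdot\one\ge b\}.
\]
Then $R_N=\sum_{k\in H\cap\mathbb N^m}\langle g,\psi_k\rangle\psi_k$. Assumption \ref{A1} is in force in this section.

In order to shift contours, we replace $V$ by its Fourier sum over $|k|_\infty\le\delta^{-1/2}$, minus the minimum of that sum. This changes $V$ by $O(\delta^\infty)$ in $C^3$ and $F$ by a factor $1+O(\delta^\infty)$. It therefore changes $F_N$ by $O(\delta^\infty)$ in $\Lq2$, and it preserves the estimates of Section 3. We check after Theorem \ref{general} that it is harmless for the divergence too. Now $V$ is a polynomial in $x$ of degree at most $m\delta^{-1/2}$, and its $\theta$-derivatives up to order three are uniformly bounded for $|\mathrm{Im}\,\theta|_\infty\le\delta^{1/2}$. Taylor's formula gives
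\begin{equation}\label{point}
|g(\theta-\ii v)|\le CF(\theta)\exp\big(\partial_v^2V(\theta)/2\delta^2\big)\qquad\text{for real }v=O(\delta^{3/4}).
\end{equation}

\begin{lemma}\label{shift}
Let $K>\kappa_*$, $0<h\le\delta^{3/4}$ and $|v|_\infty\le h+\delta^2$. Then
\[
\int(1+\ell V)\,|g(\cdot-\ii v)|\le C\gamma_0e^{Kh^2/2\delta^2}.
\]
If $v$ has a zero component, this holds for every $K>\kappa'$.
\end{lemma}
\begin{proof}
On $\{V\le\delta\}$ we have $\ell V\le1$ and $\partial_v^2V\le K(h+\delta^2)^2$, and we apply \eqref{point}. Elsewhere the integrand is at most $C\ell\exp(-\delta^{-1}+C\delta^{-1/2})$, which is less than $\gamma_0$ by \eqref{evidence}.
\end{proof}

The next result compares $R_N$ with the single half-space projection
\[
u=\Pi_HG,\qquad G=\check Ag .
\]

\begin{prop}\label{L1}
Let $\tau\ge1$ and $\varepsilon(K)=\gamma_0\ell^{m+1}e^{-\tau^2/2K}$. Then
\begin{align}
\|R_N\|_1+\|u\|_1&\le C\varepsilon(K)+O(\delta^\infty)&&\text{for each }K>\kappa_*,\label{L1a}\\
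\|R_N-\Sy[Au]\|_1&\le C\varepsilon(K)+O(\delta^\infty)&&\text{for each }K>\kappa'.\label{L1b}
\end{align}
\end{prop}
\begin{proof}
Let $j^*$ be the coordinatewise maximum of $j,j'\in\mathbb N^m$. By \eqref{B} and \eqref{term},
\begin{equation}\label{series}
R_N=\Sy\sum_{j,j'}B_ju_{jj'},\qquad u_{jj'}=\Pi_{H\cap\{k\ge j^*\}}(\check B_{j'}g).
\end{equation}
The series converge absolutely because $g$ is holomorphic in a strip. Take $h=\min\{N\delta^2/K,\delta^{3/4}\}$. Then $\exp(-Nh+Kh^2/2\delta^2)$ is either $e^{-\tau^2/2K}$ or $O(\delta^\infty)$. Apply Lemma \ref{fourier}(a) with height $h$ for $H$ and height $\delta^2$ for each $\{k_i\ge j_i^*\}$. Lemma \ref{shift} gives
\begin{equation}\label{ujj}
\|u_{jj'}\|_1\le\varrho^{|j'|}\big(C\varepsilon(K)+O(\delta^\infty)\big),\qquad K>\kappa_* .
\end{equation}
Summation bounds $R_N$. The bound for $u$ uses $H$ alone.

Replacing $H\cap\{k\ge j^*\}$ by $H$ in \eqref{series} produces $\Sy[Au]$. The difference of these two sets is the disjoint union over $i$ of
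\[
H\cap\{-k_i\ge1-j_i^*\}\cap\bigcap_{l<i}\{k_l\ge j_l^*\}.
\]
Use height $h$ for the first two half-spaces and $\delta^2$ for the others. The total shift has $i$th component zero, so Lemma \ref{shift} applies with $K>\kappa'$. The extra factor $e^{hj_i^*}$ is summable against $\varrho^{|j|+|j'|}$, uniformly for small $h$. This proves \eqref{L1b}.
\end{proof}

\subsection{The truncation error away from the modes}\label{away}
In this subsection we also impose Assumption \ref{A2}, and we let
\begin{equation}\label{range}
\tau\to\infty,\qquad\tau^2=O(\ell).
\end{equation}
Put $\omega=V|W|$ and $\E=\int Fe^{-\tau^2/2\kappa}$. On $\{V\le\delta\}$ we have $\kappa\le\kappa_*+o(1)$, and elsewhere $F=O(\delta^\infty)$. With Assumption \ref{A2}(ii) this gives
\begin{equation}\label{Esize}
\E=\gamma_0\exp\big(-\tau^2/2\kappa_*+o(\tau^2)\big).
\end{equation}
Hence the following terms are $o(\E)$: any $O(\delta^\infty)$; $\gamma_0e^{-\tau^2/2K}$ with $K<\kappa_*$; and $\delta^c\varepsilon(K)$ with $K>\kappa_*$ close enough to $\kappa_*$. In particular $\delta^c(\|R_N\|_1+\|u\|_1)=o(\E)$ for each $c>0$. The complement of any neighbourhood of $Z_*$ contributes $o(\E)$ to $\E$. Since $|W|\asymp1$ near $Z_*$,
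\begin{equation}\label{Epost}
\E\asymp\gamma\,\mathbb E^{\mu^y}e^{-\tau^2/2\kappa}.
\end{equation}
Finally, $\omega(\theta)\le CV(\theta-t\one)+C|t|$, so for every integrable $Y$
\begin{equation}\label{nolog}
\int\Big(\omega(\theta)+\frac1N\Big)\int_{-\pi}^\pi\frac{|Y(\theta-t\one)|}{|t|+\delta^2}\,dt\,d\theta\le C\int(1+\ell V)|Y| .
\end{equation}

\begin{prop}\label{uprop}
$\int\omega|u|\asymp\E$.
\end{prop}
\begin{proof}
Let $a=\max\{\partial_\one^2V,\kappa_*/2\}$. Then $\max_\sigma a(\sigma\theta)=\max\{\kappa(\theta),\kappa_*/2\}+O(\delta)$. Since $F$ is even in each variable and $\tau^2\delta\to0$,
\begin{equation}\label{Ea}
\int Fe^{-\tau^2/2a}\asymp\E .
\end{equation}
On each circle we move the contour in \eqref{half} to the Lipschitz curve $\zeta(t)=t-\ii b\delta^2/a(t)$. It lies below the real axis, so no pole is crossed, and
\begin{equation}\label{contour}
u(t)=\frac{e^{\ii bt}}{2\pi}\int_{-\pi}^\pi\frac{\Gamma(t')\,dt'}{1-e^{\ii(t-\zeta(t'))}},\qquad\Gamma=G(\zeta)e^{-\ii b\zeta}\zeta' .
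\end{equation}
We have $\zeta'=1+o(1)$, $b^2\delta^2=\tau^2+o(1)$ and $b^3\delta^4=o(1)$. Taylor's formula at $t$ gives, uniformly,
\[
-\frac{V(\zeta)}{\delta^2}-\ii b\zeta=-\frac V{\delta^2}-\frac{\tau^2}a+\frac{\tau^2V''}{2a^2}-\ii b\Big(t-\frac{V'}a\Big)+o(1).
\]
As $V''\le a$, we get $|\Gamma|\le CFe^{-\tau^2/2a}$ and $\|\Gamma\|_1\le C\E$. In a well $I_p$ we have $a=V''$ and $t-V'/V''=t_p+O(\delta^{3/2})$. Since $b\delta^{3/2}\to0$, the argument of $\Gamma$ is constant on $I_p$ up to $o(1)$. Thus $c_p=\frac1{2\pi}\int_{I_p}\Gamma\,dt$ satisfies
\begin{equation}\label{cp}
|c_p|=\frac{1+o(1)}{2\pi}\int_{I_p}|W|Fe^{-\tau^2/2a}\,dt .
\end{equation}

Let $\Omega\subset\T^m$ be the union of all wells. At a point outside $\Omega$, either $V\ge\delta^{3/2}$ and $F=O(\delta^\infty)$, or the point is within $o(1)$ of $Z\setminus U_1$ and $a\le K$ for a fixed $K<\kappa_*$. Therefore
\begin{equation}\label{outside}
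\int_{\T^m\setminus\Omega}(1+\ell V)Fe^{-\tau^2/2a}=o(\E).
\end{equation}
Let $\omega_\delta=\omega1_{\{V\ge\delta^{1/2}\}}$. We claim that
\begin{equation}\label{u0}
\int|\omega u-\omega_\delta u_0|=o(\E),\qquad u_0(t)=e^{\ii bt}\sum_p\frac{c_p}{1-e^{\ii(t-t_p)}},
\end{equation}
the sum being over the wells of the circle. Replacing $\omega$ by $\omega_\delta$ costs $C\delta^{1/2}\|u\|_1$. The points $t'$ outside the wells contribute $o(\E)$ through \eqref{contour}, by \eqref{nolog} and \eqref{outside}. Where $\omega_\delta(t)\ne0$, the bound $V(t)\le\delta^{3/2}+C|t-t_p|^2$ shows that
\begin{equation}\label{sep}
|t-t_p|\ge c\delta^{1/4},\qquad\omega_\delta(t)\le C|t-t_p|^2 .
\end{equation}
For $t'\in I_p$ we have $\zeta(t')=t_p+O(\delta^{3/4})$. So replacing $\zeta(t')$ by $t_p$ changes the kernel by $O(\delta^{1/4})$ and costs $C\delta^{1/4}\|\Gamma\|_1$. This proves \eqref{u0}.

On each circle, $\int\omega_\delta|u_0|\,dt\asymp\sum_p|c_p|$. The upper bound follows from \eqref{sep}. For the lower bound, take $p$ with $|c_p|$ largest. The other poles are at distance at least $r$ and are bounded in number. Hence there is a fixed small $r'>0$ such that $|u_0|\ge|c_p|$ for $r'\le t-t_p\le2r'$, and there $\omega_\delta\ge c$ by \eqref{well}. Integrating over the circles and using \eqref{cp}, \eqref{outside} and \eqref{Ea} completes the proof.
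\end{proof}

The reflected copies of $u$ in $R_N$ could cancel each other. We rule this out by a smooth restriction to positive frequencies.

\begin{prop}\label{Rprop}
$\int\omega|R_N|\ge c\E$. If in addition $\tau^2/\log\ell\to\infty$, then
\[
\int\omega|R_N|=\int\omega\,|\Sy[Au]|+o(\E)\asymp\E .
\]
\end{prop}
\begin{proof}
Fix $K'\in(\kappa',\kappa_*)$ and $\epsilon>0$ with $1-2\epsilon-K'/2\kappa_*>1/2$. Choose $\chi\in C_c^\infty(0,\infty)$ equal to one on $[\epsilon,3]$. Let $T_i$ be the multiplier $\chi(k_i/N)$, and $T=T_1\cdots T_m$.

Apply $T$ to \eqref{series} and commute it with each factor $B_j(\sigma\theta)$. By Lemma \ref{fourier}(b), \eqref{B} and \eqref{ujj}, the total error in $L^1$ is $CN^{-1}\varepsilon(K)+O(\delta^\infty)=o(\E)$. The function $u_{jj'}$ has its frequencies in $\mathbb N^m$, so $T$ annihilates $u_{jj'}(\sigma\theta)$ for $\sigma\ne\one$. Also $Tu_{jj'}=T\Pi_H(\check B_{j'}g)$ unless $|j|+|j'|\ge cN$. By Parseval's identity and \eqref{B}, these exceptional indices contribute $O(\delta^\infty)$. Hence
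\begin{equation}\label{TR}
\|TR_N-A\,Tu\|_1=o(\E).
\end{equation}

Next we compare $Tu$ with $u$. Write $1-\chi=\chi_-+\chi_+$, with supports in $(-\infty,\epsilon]$ and $[3,\infty)$. Put $h=N\delta^2/\kappa_*$, so that $Nh=\tau^2/\kappa_*\ge1$. The functions $\chi_-(\xi)e^{Nh(\xi-2\epsilon)}$ and $\chi_+(\xi)e^{-Nh(\xi-2)}$ stay bounded in the Schwartz space. Let $T_i^-$ and $T_i^+$ be the corresponding multipliers, with $\xi=k_i/N$. Comparing Fourier coefficients,
\[
u-T_iu=e^{2\epsilon Nh}\,T_i^-[u(\cdot+\ii he_i)]+e^{-2Nh}\,T_i^+[u(\cdot-\ii he_i)].
\]
By \eqref{half} and \eqref{nolog},
\[
\int\Big(\omega+\frac1N\Big)|u(\cdot\pm\ii he_i)|\le Ce^{-Nh}\int(1+\ell V)\,\big|g\big(\cdot-\ii h(\one\mp e_i)\big)\big| .
\]
The vector $\one-e_i$ has a zero component, and $|\one+e_i|_\infty=2$. We use Lemma \ref{shift} with $K'$ in the first case, and with $K=1.1\kappa_*$ and $2h$ in the second. With Lemma \ref{fourier}(b) this gives
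\[
\int\Big(\omega+\frac1N\Big)|u-T_iu|\le C\gamma_0\Big(e^{-(1-2\epsilon-K'/2\kappa_*)\tau^2/\kappa_*}+e^{-0.8\,\tau^2/\kappa_*}\Big)=o(\E).
\]
Since $I-T=\sum_iT_1\cdots T_{i-1}(I-T_i)$, Lemma \ref{fourier}(b) yields $\int\omega|u-Tu|=o(\E)$. Using $|A|=1$, \eqref{TR} and Lemma \ref{fourier}(b) once more,
\[
\int\omega|u|\le\int\omega|TR_N|+o(\E)\le C\int\omega|R_N|+o(\E).
\]
Proposition \ref{uprop} gives the lower bound. If $\tau^2/\log\ell\to\infty$, then $\varepsilon(K')=o(\E)$. The second claim follows from \eqref{L1b} and $\int\omega|\Sy[Au]|\le2^m\int\omega|u|$.
\end{proof}

\section{Convergence analysis}
For a polynomial $P$ with $\int P\,d\mu_q>0$, let $P_+=\max\{P,0\}$ and
\[
\mu[P]=\frac{P_+\,\mu_q}{\gamma_P},\qquad\gamma_P=\int P_+\,d\mu_q .
\]
The approximate posterior is $\tilde\mu^y_N=\mu[F_N]$, and we write $\gamma_N$ for its normalizing constant. We use $\KL(\nu\|\mu)=\int\log(d\nu/d\mu)\,d\nu$, $\TV(\nu,\mu)=\frac12\int|d\nu-d\mu|$ and $D_{\rm Hell}^2(\nu,\mu)=\frac12\int(\sqrt{d\nu}-\sqrt{d\mu})^2$. Recall that $D_{\rm Hell}^2\le\TV\le\KL^{1/2}$.

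\begin{thm}\label{general}
Let $\varphi$ be bounded and measurable on $\Q$, and let $\delta>0$ be arbitrary. Suppose $\int P\,d\mu_q=\gamma$, as holds for $P=F_N$. Put $\Delta=P-F$ and $D=\KL(\mu[P]\|\mu^y)$. Then
\begin{equation}\label{quad}
D\le\frac{\|\Delta\|^2_{\Lq2}}{\gamma\inf F},
\end{equation}
and for every $\lambda\ge0$,
\begin{equation}\label{two}
-\frac{\lambda\|\Delta\|_{\Lq1}+e^{-\lambda}}\gamma\le D-\frac{\int V\Delta_+\,d\mu_q}{\delta^2\gamma_P}\le\frac{(1+\lambda)\|\Delta\|_{\Lq1}+e^{-\lambda}\|\Delta\|^2_{\Lq2}}\gamma .
\end{equation}
\end{thm}
\begin{proof}
Let $\beta(t)=t\log t-t+1\ge0$. We have $\gamma_P\ge\gamma$. From $\log(\gamma/\gamma_P)\le\gamma/\gamma_P-1$ we obtain
\[
D\le\frac1{\gamma_P}\int F\beta(P_+/F)\,d\mu_q .
\]
Now $\beta(t)\le(t-1)^2$ and $|P_+-F|\le|\Delta|$ give \eqref{quad}. Further, $\beta(t)\le1-t$ for $t\le1$, and $\beta(t)\le(t-1)\log t$ for $t\ge1$. Where $\Delta>0$ we have $\log P\le\log(e^\lambda+\Delta)\le\lambda+e^{-\lambda}\Delta$. Hence
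\[
F\beta(P_+/F)\le|\Delta|+\Delta_+\big(V/\delta^2+\lambda+e^{-\lambda}\Delta_+\big),
\]
which proves the upper bound in \eqref{two}.

The lower bound is the usual duality argument for entropy. Since $\beta(t)\ge at-e^a+1$, every bounded function $a$ satisfies $D\ge\int a\,d\mu[P]-\int(e^a-1)\,d\mu^y$. Take $a=(V/\delta^2-\lambda)_+$. Then $aP_+\ge(V/\delta^2-\lambda)\Delta_+$ and $(e^a-1)F\le e^{-\lambda}$.
\end{proof}

For $\lambda\le1/\delta$, the two bounds on $D$ in \eqref{two} change by $O(\delta^\infty)$ under the replacement of $V$ made in Section 4, in view of \eqref{evidence}. We may therefore apply \eqref{two} to the original problem and evaluate its terms with the results of Section 4.

\begin{remark}\label{remez}
The right side of \eqref{quad} is unchanged when $F$ and $P$ are multiplied by a constant. The condition in \eqref{DY} gives $f\ge1$. So \eqref{quad} implies \eqref{DY}, even with the constant one.

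Bounds of this type cannot locate the critical degree. Let Assumption \ref{A1} hold with $V_0\not\equiv0$. Suppose that the right side of \eqref{quad} for $P=F_N$, or that of \eqref{DY}, or $\|\log F-\log F_N\|_{\Lq1}$, stays bounded. By Chebyshev's inequality, $|F_N|\le e^{-c/\delta^2}$ on a set $S\subset\Q$ of volume $|S|\ge c$. The Remez inequality of \cite{brudnyi} states that $\sup_\Q|P|\le(4m|\Q|/|S|)^N\sup_S|P|$ for polynomials of degree $N$. Since $\sup_\Q|F_N|\ge\gamma\ge c\delta^{3m}$, this forces $N\ge c\delta^{-2}$.
\end{remark}

\begin{thm}\label{upper}
Let Assumption \ref{A1} hold and let $K>\kappa_*$. Uniformly in $N\ge1/\delta$,
\[
\delta^2\KL(\tilde\mu^y_N\|\mu^y)+\TV(\tilde\mu^y_N,\mu^y)\le C\frac{\gamma_0}\gamma\,\ell^{m+1}e^{-\tau^2/2K}+O(\delta^\infty).
\]
In particular, for every smooth $\varphi$ and every $y_0$, the divergence tends to zero if $N\ge C\delta^{-1}\sqrt\ell$ with $C$ large enough.
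\end{thm}
\begin{proof}
For $P=F_N$ we have $\|\Delta\|_{\Lq2}\le1$ and $\|\Delta\|_{\Lq1}\le C\|R_N\|_1$. Also $\TV\le\|\Delta\|_{\Lq1}/\gamma$. Apply \eqref{two} with $\lambda=1/\delta$, and then \eqref{L1a}. The last claim follows from \eqref{evidence}.
\end{proof}

Low degrees are excluded by an argument that applies to any polynomial surrogate with positive evidence.

\begin{thm}\label{necessary}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $P=P_\delta$ be polynomials of degree at most $N=N(\delta)$ with $\int P\,d\mu_q>0$. If $\TV(\mu[P],\mu^y)\to0$, then $N\delta\to\infty$.
\end{thm}
\begin{proof}
Suppose $N\delta$ is bounded along a sequence. Scale $P$ so that $\gamma_P=\gamma$. Then $\int|P|\,d\mu_q\le2\gamma$, and $\int|P_+-F|\,d\mu_q\le\epsilon\gamma$ with $0<\epsilon\to0$. Let $S=\prod_i\sin^2\theta_i\asymp W^2$. By Assumption \ref{A2}(ii) and symmetry, the union $\Omega$ of the wells has $\int_\Omega F\ge c\gamma$. Thus
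\[
\int\big(|P|+\epsilon^{-1}|P_+-F|\big)S<C\int_\Omega F .
\]
By Fubini's theorem the same strict inequality holds on some circle. On it, choose the well with $F(t_p)$ largest. By \eqref{well}, the right side for this circle is at most $C\delta F(t_p)$.

On the circle, $PS$ is a trigonometric polynomial of degree at most $N+2m$ whose coefficients are $O(\delta F(t_p))$. So $Y(z)=(PS)(t_p+\delta z)/F(t_p)$ satisfies $|Y(z)|\le Ce^{C|\mathrm{Im}\,z|}$ on $\mathbb C$. Along a subsequence, $Y$ converges locally uniformly to an entire function $Y_\infty$ with the same bound, while $S(t_p)\to S_\infty>0$ and $V''(t_p)\to a>0$. The term with $\epsilon^{-1}$ shows that $(Y_\infty)_+=S_\infty e^{-az^2/2}$ on $\mathbb R$. This function is positive, so $Y_\infty=S_\infty e^{-az^2/2}$ on $\mathbb R$ and hence on $\mathbb C$. That contradicts the bound on the imaginary axis.
\end{proof}

We can now state the main result. Put
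\[
\B=\delta^{-2}\,\mathbb E^{\mu^y}\exp\Big(-\frac{N^2\delta^2}{2\kappa}\Big),\qquad N_*=\frac2\delta\sqrt{\kappa_*\log\frac1\delta}.
\]

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $N=N(\delta)$ be arbitrary.
\begin{itemize}
\item[(a)] $\KL(\tilde\mu^y_N\|\mu^y)\to0$ if and only if $\B\to0$.
\item[(b)] If $\tau^2/\log\ell\to\infty$ and $\tau^2=O(\ell)$, then $\KL(\tilde\mu^y_N\|\mu^y)\asymp\B$. In particular,
\[
\KL(\tilde\mu^y_N\|\mu^y)=\delta^{2\alpha^2-2+o(1)}\qquad\text{if }N/N_*\to\alpha\in(0,\infty).
\]
\item[(c)] In the range of (b), assume (R1), with $x^*=\cos\theta^*$ and $\theta^*\in(0,\pi)^m$. Then $\B\sim\delta^{-2}e^{-\tau^2/2\kappa_*}$. If $m\ge2$ and the numbers $|x_i^*|$ are not all equal, then
\[
\KL(\tilde\mu^y_N\|\mu^y)\sim\frac{e^{-N^2\delta^2/2\kappa_*}}{4\pi^2\delta^2\,W(\theta^*)}\sum_{s\in\Sigma_*}\int_0^{2\pi}\frac{(V_0|W|)(\theta^*+ts)}{\sin(t/2)}\,dt ,
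\]
where $\Sigma_*=\{s\in\Sigma:\partial_s^2V_0(\theta^*)=\kappa_*\}$.
\end{itemize}
\end{thm}
\begin{proof}
Write $D$ for the divergence, and first assume \eqref{range}. After the replacement of Section 4, $V$ is a polynomial of degree at most $N$. It is thus orthogonal to $\Delta=F_N-F$, and
\[
\int V\Delta_+\,d\mu_q=\frac12\int V|\Delta|\,d\mu_q=\frac12\int\omega|R_N| .
\]
By \eqref{L1a} and Lemma \ref{regular}, for $K>\kappa_*$,
\begin{equation}\label{gammaN}
1\le\gamma_N/\gamma\le1+C\ell^{m+1}e^{-\tau^2/2K}+O(\delta^\infty).
\end{equation}
Take $\lambda=1/\delta$ in \eqref{two} and multiply by $\delta^2\gamma_N$. The error terms are at most $C\delta\ell^{m+1}\|R_N\|_1+O(\delta^\infty)=o(\E)$. Hence
\begin{equation}\label{Dformula}
D=\frac1{2\delta^2\gamma_N}\Big(\int\omega|R_N|+o(\E)\Big).
\end{equation}

(b) Here $\gamma_N\sim\gamma$ by \eqref{gammaN}. The claims follow from \eqref{Dformula}, Proposition \ref{Rprop}, \eqref{Epost} and \eqref{Esize}.

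(a) Every sequence $\delta\to0$ has a subsequence of one of four types.
\begin{itemize}
\item $\tau$ is bounded. Then $\B\to\infty$, and $\liminf D>0$ by Theorem \ref{necessary}.
\item $\tau\to\infty$ and $\tau^2=O(\log\ell)$. Then $\B\ge\delta^{-2}\ell^{-C}$. By \eqref{gammaN}, \eqref{Dformula} and Proposition \ref{Rprop}, $D\ge c\ell^{-m-1}\B\to\infty$.
\item $\tau$ is in the range of (b). Then $D\asymp\B$.
\item $\tau^2/\ell\to\infty$. Then $\B\to0$, and $D\to0$ by Theorem \ref{upper}.
\end{itemize}
This proves (a).

(c) Now $Z=Z_*=\{\sigma\theta^*:\sigma\in\Sigma\}$ and $Z_1=\{s\theta^*:s\in\Sigma_*\}$. We may choose $r$ so that $\overline{U_1}\cap Z=Z_1$. The set $\{V<\delta^{3/2}\}$ lies within $O(\delta^{3/4})$ of $Z$, so on it $\tau^2/\kappa=\tau^2/\kappa_*+o(1)$. This gives the formula for $\B$. Likewise $\tau^2/a=\tau^2/\kappa_*+o(1)$ in the wells.

If two distinct points $\sigma\theta^*,\sigma'\theta^*$ lie on one circle, they differ in every coordinate. Then $\sigma'=-\sigma$ and all $\cos2\theta_i^*$ are equal, which we have excluded. So for small $\delta$ each circle has at most one well. A small neighbourhood of each point of $Z$ carries $(1+o(1))2^{-m}\gamma$ of the integral of $FW^2$. Put $M=\gamma e^{-\tau^2/2\kappa_*}$. By \eqref{cp}, \eqref{u0} and \eqref{sep}, the measures with density $\omega|u|/M$ converge weakly to $\nu=\sum_{s\in\Sigma_*}\nu_s$. Here $\nu_s$ is the image under $t\mapsto s\theta^*+t\one$ of
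\[
\frac{2^{-m}}{W(\theta^*)}\,\frac{(V_0|W|)(\theta^*+ts)}{2\sin(t/2)}\,\frac{dt}{2\pi},\qquad0<t<2\pi .
\]

Since $G(-\theta)=(-1)^m\overline{G(\theta)}$, the same identity holds for $u$ and for $Au$. Pairing $\sigma$ with $-\sigma$ gives
\[
\Sy[Au](\theta)=\sum_{\sigma:\,\sigma_1=1}2\sgn\sigma\,\mathrm{Re}\,(Au)(\sigma\theta).
\]
On a circle with a well, $Au_0$ is $c_pe^{\ii bt}$ times a function that is uniformly Lipschitz outside any fixed neighbourhood of $t_p$. Small neighbourhoods contribute little by \eqref{sep}. As $b\to\infty$ and $|\cos|$ has mean $2/\pi$,
\[
\frac1M\int\omega\,|2\,\mathrm{Re}(Au)|\to\frac4\pi\,\nu(\T^m).
\]
The reflections of $\nu$ by the $2^{m-1}$ signs with $\sigma_1=1$ have no atoms. They are carried by finitely many closed lines, and lines that belong to different signs are not parallel, so they meet in finite sets. Hence, up to arbitrarily small mass, the $2^{m-1}$ terms concentrate on disjoint open sets, and their norms add in the limit. By Proposition \ref{Rprop}, $\int\omega|R_N|\sim2^{m+1}\pi^{-1}\nu(\T^m)M$. Inserting this in \eqref{Dformula} proves (c).
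\end{proof}

As in \cite{deng}, the prior may be truncated as well. Let $\mu_q^J$ be obtained by keeping, in each factor of $W^2$, the terms $\nu<J$ of Jacobi's series
\[
(q)_\infty E(t)E(-t)=\sum_{\nu\ge1}(-1)^{\nu-1}q^{\nu(\nu-1)/2}\,\frac{\sin(2\nu-1)t}{\sin t}.
\]
Let $\tilde\mu^y_{NJ}$ be the normalization of $(F_N)_+\mu_q^J$.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $J\to\infty$ arbitrarily slowly as $\delta\to0$. Then $\KL(\tilde\mu^y_{NJ}\|\mu^y)\to0$ if and only if $\B\to0$. The total variation and Hellinger distances of $\tilde\mu^y_N$ and $\tilde\mu^y_{NJ}$ from $\mu^y$ tend to zero as soon as $\liminf\tau^2/\log\ell>2(m+1)\kappa_*$.
\end{corollary}
\begin{proof}
The series converges uniformly and its sum is bounded away from zero. So $\tilde\mu^y_{NJ}=a\tilde\mu^y_N$ with $a\to1$ uniformly. Integrate the identity $\beta(ap)=a\beta(p)+\beta(a)+(p-1)a\log a$, where $p=d\tilde\mu^y_N/d\mu^y$, against $\mu^y$. This gives
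\[
\KL(\tilde\mu^y_{NJ}\|\mu^y)=(1+o(1))\KL(\tilde\mu^y_N\|\mu^y)+o(1).
\]
Now apply Theorems \ref{main} and \ref{upper}, with $\gamma\asymp\gamma_0$.
\end{proof}

Thus for $N\sim\alpha N_*$ with $0<\alpha<1$, both distances tend to zero while the divergence tends to infinity.

Finally we show that Theorem \ref{necessary} is sharp, using the classical device of a spectral filter \cite{gottlieb}. Fix a smooth $\rho:\mathbb R\to[0,1]$ equal to one on $(-\infty,\frac1{2m}]$ and to zero on $[\frac1m,\infty)$. Define a polynomial $F_N^\rho$ of degree at most $N$ by
\[
WF_N^\rho=\sum_{k\in\mathbb N^m}\Big(\prod_i\rho(k_i/N)\Big)\langle g,\psi_k\rangle\psi_k .
\]

\begin{prop}\label{filter}
For a regular problem under Assumption \ref{A1}, uniformly in $N\ge1/\delta$,
\[
\KL(\mu[F_N^\rho]\|\mu^y)\le Ce^{-c\tau^2}+O(\delta^\infty).
\]
\end{prop}
\begin{proof}
For small $\delta$ we have $N\ge2m$, so $\int F_N^\rho\,d\mu_q=\gamma$. Let $M_i$ multiply the coefficient of $\psi_k$ by $1-\rho(k_i/N)$. Then $R=W(F-F_N^\rho)$ is a signed sum of the functions $(\prod_{i\in I}M_i)g$ over nonempty $I\subset\{1,\dots,m\}$. Apply \eqref{term} in the variable $\theta_i$ alone. Only $k_i\ge N/2m$ occur in $M_i$, so replacing $A_{k_i}$ by $A$ changes $M_i$ by $O(\delta^\infty)$ in the $L^2$ operator norm. After that, $M_i$ consists of multiplication by $A(-\theta_i)$, the Fourier multiplier $1-\rho(k_i/N)$, multiplication by $A(\theta_i)$, and antisymmetrization in $\theta_i$.

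Take $h=\min\{c_0N\delta^2,\delta^{3/4}\}$ with a small $c_0>0$, and write
\[
1-\rho(k_i/N)=e^{-Nh/4m}\chi(k_i/N)e^{hk_i},\qquad\chi(\xi)=(1-\rho(\xi))e^{-Nh(\xi-1/4m)}.
\]
Since $Nh\ge c_0$, the functions $\chi$ are bounded in the Schwartz space. The factors $e^{hk_i}$ produce the shift by $-\ii h\sum_{i\in I}e_i$. By \eqref{point}, the shifted function is at most $CFe^{Ch^2/\delta^2}\le CFe^{Nh/8m}$ if $c_0$ is small.

As $V\ge0$ has bounded second derivatives, $|\nabla V|^2\le CV$. For $N\delta\ge1$ this gives
\[
1+V(\theta)/\delta^2\le C\big(1+V(\theta')/\delta^2\big)(1+N|\theta-\theta'|)^2 .
\]
By the kernel bound in Lemma \ref{fourier}(b), the multipliers $\chi(k_i/N)$ are thus uniformly bounded on $L^1$ with weight $1+V/\delta^2$, as well as on $L^2$. Using $F^2\le F$, we obtain
\[
\int(1+V/\delta^2)|R|+\|R\|_2^2\le Ce^{-Nh/8m}\int(1+V/\delta^2)F+O(\delta^\infty).
\]
Here $Nh\ge\min\{c_0\tau^2,\delta^{-1/4}\}$. Conclude by Lemma \ref{regular} and \eqref{two} with $\lambda=0$.
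\end{proof}

\section{Examples}
\subsection{1D problem}
Consider the estimation of a Gaussian mean, the first test problem of \cite{deng}. After rescaling, $\varphi(x)=x$ and $\delta$ is the standard error of the sample mean. If $|y_0|<1$, then (R1) holds with $\kappa_*=1-y_0^2$. By Theorem \ref{main}, for every $q\in(-1,1)$,
\[
\KL(\tilde\mu^y_N\|\mu^y)\to0\quad\Longleftrightarrow\quad\frac{N^2\delta^2}{2(1-y_0^2)}-2\log\frac1\delta\to+\infty .
\]
A mean at the centre of the prior therefore needs the highest degree.

\subsection{2D problem}
Let $\varphi(x)=x_1+x_2$ and $0<|y_0|<2$. The parameter is not identifiable, and the posterior concentrates on a segment. On it $\kappa=(\sqrt{1-x_1^2}+\sqrt{1-x_2^2})^2$, which has the nondegenerate maximum $\kappa_*=4-y_0^2$ at $x_1=x_2=y_0/2$. So (R2) holds. In the range \eqref{range}, Laplace's method along the segment gives $\B\asymp\delta^{-2}\tau^{-1}e^{-\tau^2/2\kappa_*}$. Hence
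\[
\KL(\tilde\mu^y_N\|\mu^y)\to0\quad\Longleftrightarrow\quad\frac{N^2\delta^2}{2(4-y_0^2)}-2\log\frac1\delta+\frac12\log\log\frac1\delta\to+\infty .
\]

\section*{Conclusions}
Under Assumptions \ref{A1} and \ref{A2}, the Kullback-Leibler error of the q-Hermite likelihood approximation has a cutoff at the degree $2\delta^{-1}\sqrt{\kappa_*\log(1/\delta)}$. This degree depends neither on $q$ nor on how fast the truncated prior converges. The parameter $q$ enters the leading constant of the error. Degrees of order $\delta^{-1}\sqrt{\log\log(1/\delta)}$ suffice in the total variation and Hellinger metrics. For regular problems, some polynomial surrogate with positive evidence converges if and only if $N\delta\to\infty$. The exact cutoff when Assumption \ref{A2} fails, and the effect of estimating the coefficients by least squares, are not settled here.

\end{document}
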